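\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{No-regret Dynamics in Cardinal and Ordinal Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study $l_p$-norm no-regret dynamics with realized play and any number of players. In every weighted potential game without payoff ties, play almost surely stops at a strict Nash equilibrium, provided $p$ is an integer that is not too small for the number of actions (regret matching qualifies when there are two). No other genericity is required, and fictitious play may cycle in these games. An ordinal potential is not enough. For each $p\ge2$, regret matching included, there is an ordinal potential game without ties in which, with positive probability, play cycles forever and its averages stay away from all Nash equilibria.
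\end{abstract}

\section{Introduction}

When all players use no-regret strategies, their average play approaches the Hannan set. This leaves open whether they ever settle, and on what. Potential games \citep{MS96} are the first place to look for an answer. They include congestion games and games of common interest, and every sequence of unilateral improvements in them is finite. The standard strategies to try are regret matching \citep{HM00} and, more generally, the $l_p$-norm strategies \citep{CL03,HM01}, of which regret matching is the case $p=2$.

For two players, \citet{HM03} prove that empirical frequencies approach the Nash equilibria of a potential game. \citet{VZ13} explain this by showing that no-regret dynamics are perturbations of continuous fictitious play. They also point to two limits of their comparison (Section 3.4, items (i) and (f)). With more than two players, the relevant process is correlated fictitious play, to which their method does not apply. For ordinal potential games, convergence of fictitious play is known only for a restricted class of solutions \citep{B07}, which does not suffice.

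This paper has two results on games with any number of players. Theorem \ref{thm:stop} concerns weighted potential games in which no player is indifferent between two actions against a pure profile of the others. In \emph{every} such game, play is almost surely constant from some period on, at a strict equilibrium. The game may have degenerate equilibria, continua of equilibria, or periodic orbits of fictitious play. The theorem covers every integer $p\ge\max\{3,\log_2m\}$, where $m$ is the number of actions, and regret matching when $m=2$.\footnote{The usual worst-case regret bound is optimized at $p\approx2\ln m$ \citep{CL03}, so the theorem covers exponents of the recommended size. It does not cover regret matching with three or more actions; see Section \ref{sec:comments}.}

Theorem \ref{thm:cycle} shows that finiteness of improvement paths is not the reason. There is an ordinal potential game, with two actions per player and no ties, in which regret matching follows a cycle like that of \citet{S64} forever with positive probability. This game has the same better replies as a common-interest game covered by Theorem \ref{thm:stop}, and the two share the periodic orbit of fictitious play in question. No-regret dynamics leave this orbit almost surely in one game and can stay on it in the other.

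The closest earlier work is by \citet{L26}, following \citet{A26}. When regrets are computed from \emph{expected} payoffs, they show that simultaneous regret matching can fail in a potential game, and that it converges once payoffs are randomly perturbed or players take turns. In that model the norm of the positive regrets never decreases, and this is central to their bounds. With realized play it can decrease, and sampling keeps moving the players for as long as they randomize. For realized play, \citet{MAS07} obtain pure equilibria in weakly acyclic games by adding inertia and fading memory, and ask whether these are needed. \citet[Proposition 9]{L26} answer with a game with ties in which play can remain at a mixed equilibrium. For multiplicative weights, convergence results in generic congestion and potential games are due to \citet{KPT09} and \citet{HCM17}.

Our main tool is an exact invariant measure of the discrete stochastic process. It is a counterpart of volume preservation for continuous-time learning \citep{F20,H96}. We combine it with an idea from the theory of random walks: slow growth of entropy forces a distribution to be nearly invariant under shifts (see, e.g., \citep{BDKY15}).

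Section \ref{sec:prelim} defines the dynamics. Section \ref{sec:card} treats weighted potential games and Section \ref{sec:ord} ordinal ones. The two theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Consider a finite game with action sets $A_i$, $|A_i|\ge2$, and payoffs $u_i:A\to\R$, where $A=\prod_iA_i$. Functions on $A$ are extended to mixed profiles by taking expectations. Let
\[
v_{i,k}(a)=u_i(k,a_{-i})-u_i(a),\qquad k\in A_i,
\]
and let $v(a)$ be the vector of these numbers. The game has \emph{no ties} if $v_{i,k}(a)\ne0$ whenever $k\ne a_i$. A function $\Phi:A\to\R$ is an \emph{ordinal potential} if $v_{i,k}(a)$ always has the sign of $\Phi(k,a_{-i})-\Phi(a)$. It is a \emph{weighted potential} if the two are proportional, with a positive factor depending only on $i$.

The profile played in period $t$ is $a(t)$. The vector of \emph{cumulative regrets} is $R(t)=\sum_{s\le t}v(a(s))$, and $z(t)\in\Delta(A)$ is the empirical distribution of play, with marginals $z_i(t)$. Player $i$ is \emph{awake} if one of her regrets is positive. Under the \emph{$l_{p_i}$-norm strategy}, $p_i\ge2$, an awake player draws her action in period $t+1$ from
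\begin{equation}\label{Q}
q_{i,k}(t)=\frac{[R_{i,k}(t)]_+^{p_i-1}}{\sum_{l\in A_i}[R_{i,l}(t)]_+^{p_i-1}}.\tag{Q}
\end{equation}
A player who is not awake uses a fixed \emph{default} action, pure or mixed. Draws are independent across players.

\begin{rem}\label{rem:own}
Since $v_{i,a_i}(a)=0$, the cumulative regret for the action just played does not change. Hence an awake player stays awake \citep[Proposition 4.3]{HM01}, \citep[Remark 1]{VZ13}. Section \ref{sec:back} draws a stronger consequence from the same identity.
\end{rem}

For Theorem \ref{thm:stop} we assume the following.
\begin{description}
\item[(P)] For each $i$, $p_i\ge2$ is an integer, and either $|A_i|=2$ or $|A_i|\le(p_i-1)^{p_i}$.
\end{description}
Thus $p_i=3$ allows $8$ actions, $p_i=4$ allows $81$, and $p_i=5$ allows $1024$.

\section{Potential games and no-regret dynamics}\label{sec:card}

\subsection{Fictitious play may cycle in a potential game}\label{sec:ex}

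Let $n=2k+1\ge3$ and $L>1$. There are $n$ \emph{voters} and one more player, numbered $0$. Everyone chooses $+$ or $-$. If $J$ voters agree with player $0$, everyone receives
\begin{equation}\label{eq:phi}
\phi(J)=\begin{cases}J,&J\le k,\\-2-L(n-J),&J\ge k+1.\end{cases}
\end{equation}
This is a potential game without ties. Its pure equilibria are the profiles with $J=k$.

In correlated continuous fictitious play, each player follows the sign of $y_i$, her accumulated payoff advantage of $+$ over $-$ against the joint past play of the others. Suppose that at time $t_j$ we have $y_0=0$ and $y_i=-Y_j<0$ for all voters. The voters play $-$, so $y_0$ rises at rate $2$ and player $0$ plays $+$. Each $y_i$ rises at rate $1$, and after $Y_j$ units of time all voters switch together. Then $y_i$ rises at rate $L$, while $y_0$ returns to zero in another $Y_j$ units. We are back in the initial situation with signs reversed and
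\begin{equation}\label{eq:cycle}
t_{j+1}=t_j+2Y_j,\qquad Y_{j+1}=LY_j.
\end{equation}
Taking $Y_j=L^j$ and $t_j=2Y_j/(L-1)$, $j\in\Z$, gives a solution that is periodic in logarithmic time. So with more than two players, knowing that no-regret dynamics are perturbed fictitious play would not imply convergence.

\subsection{No-regret dynamics has an invariant measure}\label{sec:back}

In this subsection the game is arbitrary, and the process starts from any vector $R(0)$ at which all players are awake. Let $Z(t)\in\N^A$ count how often each profile has been played, and let $e_a$ be the unit vectors of $\Z^A$. For $Z\in\Z^A$ put
\[
R(Z)=R(0)+\sum_aZ_av(a),\quad w_a(Z)=\prod_i[R_{i,a_i}(Z)]_+^{p_i-1},\quad w(Z)=\sum_aw_a(Z).
\]
The process moves from $Z$ to $Z+e_a$ with probability $w_a(Z)/w(Z)$. By Remark \ref{rem:own},
\begin{equation}\label{eq:inv}
w_a(Z+e_a)=w_a(Z).
\end{equation}
Hence $\sum_aw_a(Z-e_a)=w(Z)$, that is, $w$ is an invariant measure. The next result says that the distribution of the process has a slowly varying density with respect to $w$.

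\begin{prop}\label{prop:ent}
Let $\tau$ be the first exit time of $Z(t)$ from a finite set. Let $\nu(Z)$ be the probability that $Z(t)=Z$ for some $t<\tau$, and let $f=\nu/w$, with $f=0$ where $\nu=0$. Then
\[
\mathcal E:=\sum_{Z,a}w_a(Z)\Big(\sqrt{f(Z+e_a)}-\sqrt{f(Z)}\Big)^2
\le C+C\,\E\log(1+\tau)+2\,\E\log\frac{w(Z(\tau))}{w(0)},
\]
where $C$ depends only on $|A|$.
\end{prop}

\begin{proof}
Define $\bar\nu$ and $\bar f$ in the same way with $t\le\tau$. Let $\mu(Z,a)=w_a(Z)f(Z)$ and $\bar\mu(Z,a)=w_a(Z)\bar f(Z+e_a)$. Then $\mu(Z,a)$ is the probability that $Z$ is visited before $\tau$ and $a$ is played there. No point is visited twice, so $\sum\mu=\E\tau$. By \eqref{eq:inv}, $\sum\bar\mu=\sum\bar\nu=\E\tau+1$. Telescoping along the path,
\[
\sum\mu\log\frac\mu{\bar\mu}=\E\log\frac{\bar f(0)}{\bar f(Z(\tau))}
=-\E\log\bar\nu(Z(\tau))+\E\log\frac{w(Z(\tau))}{w(0)}.
\]
The first term on the right is the entropy of $Z(\tau)$. The weights $(1+\sum_aZ_a)^{-|A|-1}$ are summable over $\N^A$, so by Gibbs' inequality this entropy is at most $C+(|A|+1)\E\log(1+\tau)$. Now sum the inequality $(\sqrt\mu-\sqrt{\bar\mu})^2\le\mu\log(\mu/\bar\mu)-\mu+\bar\mu$. It remains to replace $\bar f(Z+e_a)$ by $f(Z+e_a)$. These differ only at exit points, where $\sum w\bar f=1$, so $\mathcal E\le2\sum(\sqrt\mu-\sqrt{\bar\mu})^2+2$.
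\end{proof}

\subsection{No-regret dynamics stops}

\begin{thm}\label{thm:stop}
Consider a weighted potential game without ties, with any number of players. Suppose the players use $l_{p_i}$-norm strategies satisfying \emph{(P)}. Then, almost surely, there are a strict Nash equilibrium $a$ and a finite time after which every player $i$ puts probability one on $a_i$.
\end{thm}

The proof is in Appendix A.1; here is an outline. Let $r_i$ be the norm of player $i$'s positive regrets. Her mixed action moves by about $1/r_i$ per period, and $r_i$ needs about $\rho^2$ periods of randomization to reach a level $\rho$. We show that far fewer such periods are available.

The potential of the mixed profile tends to increase, but players with small $r_i$ can make it fall, as the voters do in Section \ref{sec:ex}. Under (P) the total expected fall is $O(\rho^\alpha)$ for every $\alpha>0$. This bounds the number of periods in which the potential has a significant slope. It also bounds the number of passages between pure profiles, and hence the logarithm of the elapsed time. Proposition \ref{prop:ent} then shows that the process is spread over distances almost as large as $\rho$. So it cannot concentrate on the thin set of mixed profiles where the slope is small.

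\subsection{Comments on Theorem \ref{thm:stop}}\label{sec:comments}

\noindent{\bf(a)} Almost surely, cumulative regrets are bounded above and $z(t)$ is within $O(1/t)$ of a strict equilibrium. Even for two players this says more than \citep{HM03,VZ13}. A mixed equilibrium is a rest point of fictitious play, so chain transitivity cannot exclude it.

\medskip\noindent{\bf(b)} The absence of ties is a finite list of inequalities between payoff entries. It places no condition on mixed equilibria and allows any symmetry among the players. In particular, congestion games with identical players are covered without perturbing each player's payoffs separately.

\medskip\noindent{\bf(c)} The bound on $|A_i|$ in (P) is used only in Lemma \ref{lem:step}(b), which makes $\log r_i$ nearly a submartingale. That inequality fails for regret matching with three actions, for instance at large multiples of the regret vector $(9,9,7)$ against payoffs $(1,-1,0)$. We do not know whether Theorem \ref{thm:stop} holds in that case.

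\section{Ordinal potential games}\label{sec:ord}

Keep the players and actions of Section \ref{sec:ex}, fix $\Lambda>1$, and define a game $\Gamma(n,\Lambda)$ as follows. Player $0$ gets $-1$ if the majority of the voters agrees with her, and $1$ otherwise. A voter gets $0$ if she disagrees with player $0$. If she agrees, and $j$ other voters agree too, she gets
\[
\Lambda^j\quad\text{if }j\ne k,\qquad\qquad -1\quad\text{if }j=k.
\]
So a voter wants to agree unless she is pivotal. The game has no ties, and \eqref{eq:phi} is an ordinal potential for it. With $L=\Lambda^{n-1}$, the two games also have the same vectors $v(a)$ whenever the voters are unanimous. They therefore share the cycle \eqref{eq:cycle}.

\begin{thm}\label{thm:cycle}
For every real $p\ge2$ there are $n$ and $\Lambda$ with the following property. Let all players of $\Gamma(n,\Lambda)$ use the $l_p$-norm strategy, with defaults that give positive probability to some profile in which the voters are unanimous. Then, with positive probability, every player switches infinitely often and no limit point of $(z_i(t))_i$ is a Nash equilibrium, pure or mixed.
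\end{thm}

Uniform defaults and a common pure default both qualify. The proof is in Appendix A.2 and rests on two effects. First, no improvement path leads from $J=0$ to $J=n$, because the pivotal voter refuses to move. But while another voter randomizes, no voter is sure to be pivotal, and all want to agree. Second, the gain from agreeing grows with the number who agree, so those who lag behind catch up. Each passage thus synchronizes the voters well enough for the next one.

If players switch one at a time, each switch of fictitious play is an improvement \citep{B07,MSe97}, and so every such solution reaches an equilibrium of $\Gamma(n,\Lambda)$. By Theorem \ref{thm:cycle}, the solutions with simultaneous switches cannot be neglected, even under sampling noise. That continuous-time learning can join profiles not joined by an improvement path was observed by \citet{BP25}; see also \citet{ALM26}. Here such passages form an attracting cycle in a game with no improvement cycle at all.

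The example uses many players and the symmetry among the voters. It does not settle the question for two players, or for ordinal potential games with independently perturbed payoffs.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem \ref{thm:stop}}

Rule \eqref{Q} is unchanged when a player's payoffs are multiplied by a positive number. So we may assume that $u_i=\Phi$ for all $i$ and $0\le\Phi\le1$. Let $\gamma>0$ be the least value of $|v_{i,k}(a)|$ with $k\ne a_i$. Write $\E_t$ for expectation given the first $t$ periods, and mark values at time $t+1$ by a prime. Then
\[
\E_t[R'_{i,k}-R_{i,k}]=g_{i,k}(q):=\Phi(k,q_{-i})-\Phi(q).
\]

Until the last paragraph of the proof, the process starts from a vector $R(0)$ at which everyone is awake. For a given player, whose index we often omit, let $m=|A_i|$, $d=R'-R$, and
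\[
P=\sum_k[R_k]_+^p,\qquad r=P^{1/p},\qquad s=\sum_k[R_k]_+^{p-1}.
\]
Her \emph{leader} $k^*$ is her action with the highest regret, ties being broken in a fixed order. Put $\pi=1-q_{k^*}$ and
\[
B=P'-P-p\sum_k[R_k]_+^{p-1}d_k\ge0,\qquad \omega=\frac{\E_tB}{(1+r)^p}.
\]
Note that $|r'-r|\le m$.

Fix $\alpha\in(0,1)$, a large number $\rho$ and a horizon $T$. Let $\tau$ be the first time at which $t=T$, or some $r_i>\rho$, or $q(t)$ is a pure equilibrium. In the last case $q(t)$ never changes again. We write $X\lesssim Y$ or $X=O(Y)$ for bounds whose constants may depend on the game, the exponents, $R(0)$ and $\alpha$, but not on $\rho$ or $T$.

\begin{lem}\label{lem:step}
We have $\E_t[P'-P]=\E_tB$. Moreover:

\emph{(a)} $\E_tB\gtrsim\pi$, and $\E_tB\gtrsim R_k^{p-1}/(1+R_k)$ for each $k\ne k^*$ with $R_k>0$. Consequently $\omega\gtrsim\pi/(1+r)^2$.

\emph{(b)} For large $r$, $\E_t(P'-P)^2\le(1+O(1/r))\,2P\,\E_tB$. If $m=2$ and $\pi\in[0.1,0.2]$, the factor $1+O(1/r)$ can be replaced by a constant below $1$.
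\end{lem}

\begin{proof}
Condition also on the others' actions $a_{-i}$. Let $x_k=u_i(k,a_{-i})-u_i(q_i,a_{-i})$ and $V=\sum_kq_kx_k^2\le\pi$. If $l$ is played, then $d_k=x_k-x_l$ and
\begin{equation}\label{eq:dP}
P'-P=-psx_l+B.
\end{equation}
The term $psx_l$ has mean zero and variance $p^2s^2V$, and $\E d_k^2=x_k^2+V$.

By Taylor's formula, an action $k$ with $R_k>0$ contributes to $B$ the amount
\begin{equation}\label{eq:breg}
\binom p2d_k^2\int_0^12(1-t)[R_k+td_k]_+^{p-2}\,dt\ \ge\ \binom p2d_k^2\,\frac{R_k^{p-1}}{R_k+C},
\end{equation}
where $0^0=0$ and $C$ depends only on $p$. To see the inequality, use $(R_k-1)^{p-2}\ge R_k^{p-1}/(R_k+2p)$ if $R_k\ge2p$, and otherwise keep only $t\le R_k/(4p)$.

(a) Let $l^*$ be the best reply to $a_{-i}$ within the support of $q_i$. If another action is played, then $d_{l^*}\ge\gamma$ and $B\ge\gamma^p$. So
\begin{equation}\label{eq:best}
\E B\ge\gamma^p(1-q_{l^*})\ge\gamma^p\pi.
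\end{equation}
The leader is played with probability at least $1/m$, and then $|d_k|\ge\gamma$ for $k\ne k^*$. With \eqref{eq:breg} this gives the second bound. The bound on $\omega$ follows from the first bound if $r\le1$ and from the second if $r>1$.

(b) By \eqref{eq:dP}, $\E(P'-P)^2\le p^2s^2V+O(r^{p-1})\E B$. So it suffices to show
\begin{equation}\label{eq:goal}
\E B\ge(1-O(1/r))\,p^2s^2V/(2P).
\end{equation}
By \eqref{eq:breg} and the Cauchy--Schwarz inequality,
\[
\E B\ge\binom p2\sum_{k:R_k>0}\frac{R_k^{p-1}(x_k^2+V)}{R_k+C}\ge\binom p2V\Big(\frac s{r+C}+\frac{s^2}{P+Cs}\Big).
\]
If $m\le(p-1)^p$, H\"older's inequality gives $sr\le m^{1/p}P\le(p-1)P$, and \eqref{eq:goal} follows. If $m=2$, we may assume that both regrets are positive. Then $x_k^2+V=V/q_k$, so
\[
\E B\ge\binom p2\frac{4sV}{R_1+R_2+2C}.
\]
Since $R_1+R_2\le2(q_1R_1+q_2R_2)=2P/s$ and $p(p-1)\ge p^2/2$, we get \eqref{eq:goal} again. When $\pi\in[0.1,0.2]$, the bound on $R_1+R_2$ improves by a constant factor.
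\end{proof}

\begin{lem}\label{lem:sum}
For each player, $\E\sum_{t<\tau}(1+r)^\alpha\omega\lesssim\rho^\alpha$. The expected number of $t<\tau$ with $r\le\gamma/2$ and $r'\ge2r$ is also $O(\rho^\alpha)$.
\end{lem}

\begin{proof}
Let $\beta=\alpha/p$. Since $|P'-P|\lesssim(1+r)^{p-1}$, for $K$ large we have
\[
(K+P')^\beta-(K+P)^\beta\ge\beta(K+P)^{\beta-1}\Big(P'-P-\big(1-\tfrac\beta2\big)\frac{(P'-P)^2}{2(K+P)}\Big).
\]
By Lemma \ref{lem:step}(b), the last bracket has expectation at least $\beta\E_tB/4$ when $r$ exceeds a threshold independent of $K$. Below this threshold, $\E_t(P'-P)^2\lesssim\pi+\E_tB\lesssim\E_tB$, so the same holds if $K$ is large. Thus $(K+P)^\beta$ has drift $\gtrsim(1+r)^\alpha\omega$. It is $O(\rho^\alpha)$ up to time $\tau$, which proves the first claim.

Next consider $\psi=\min\{\log(r/\gamma),0\}$. It can fall only if $r\le\gamma+m$ and $l^*$ is played, since otherwise $r'\ge\gamma$. In that case $r'\ge R_{l^*}\ge q_{l^*}r$. Given $a_{-i}$, the expected fall is therefore at most $q_{l^*}\log(1/q_{l^*})\le1-q_{l^*}$. By \eqref{eq:best} and the first claim, the expected total fall before $\tau$ is $O(\rho^\alpha)$. As $\psi\le0$, so is the expected total rise. Each period in the second claim raises $\psi$ by at least $\log2$.
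\end{proof}

Together with Lemma \ref{lem:step}(a), this gives, for every $b\ge1$,
\begin{equation}\label{eq:cold}
\E\sum_{t<\tau}\pi_i\,1\{r_i\le b\}\lesssim\rho^\alpha b^{2-\alpha}.
\end{equation}

We now follow the potential. To avoid the kinks in \eqref{Q}, we discard regrets smaller than about $\sqrt r$. Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Put $W(x,r)=[x]_+^{p-1}\theta(x/\sqrt r)$. Fix a large constant $\bar r$. If $r\ge\bar r$, let
\[
\tilde s=\sum_kW(R_k,r),\qquad\tilde q_k=\frac{W(R_k,r)}{\tilde s},\qquad\lambda_k=\frac{W_x(R_k,r)}{\tilde s}\ge0.
\]
The leader's weight is not reduced, so $\tilde s$ is of order $r^{p-1}$. If $r<\bar r$, let $\tilde q$ put probability one on the leader. In both cases $\tilde q_{k^*}\ge q_{k^*}$.

A player is \emph{warm} if $r\ge\bar r+m$. Write $\sum^\circ$ for a sum over warm players $i$ and their actions $k\ne k^*$. Let $\chi$ be the indicator that $\tilde q_i'\ne\tilde q_i$ for some player who is not warm. Put
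\[
G=\sum\nolimits^\circ\lambda_{i,k}\,g_{i,k}(q)^2,\qquad\Omega=\sum_i\omega_i+\E_t\chi,\qquad\xi=\sum_i\xi_i,\quad\xi_i=\|q_i-\tilde q_i\|_1.
\]

\begin{lem}\label{lem:energy}
We have $\xi^4\lesssim\Omega$ and $\E\sum_{t<\tau}(\Omega+G)\lesssim\rho^\alpha$. For a fixed smooth function $F$ of mixed profiles, let $F_{i,k}$ be its derivative at $\tilde q$ in the direction $e_k-\tilde q_i$. Then
\begin{equation}\label{eq:test}
\E_t[F(\tilde q')-F(\tilde q)]=\sum_{i\text{ warm}}\sum_k\lambda_{i,k}F_{i,k}\,g_{i,k}(q)
+O\Big(\Omega+\sum\nolimits^\circ|F_{i,k}|\sqrt{\lambda_{i,k}\omega_i}\Big).
\end{equation}
\end{lem}

\begin{proof}
\emph{Players who are not warm.} Here $\xi_i\lesssim\pi\lesssim\omega$. Fix a small $c>0$. By \eqref{eq:cold}, the expected number of periods in which such a player has $\pi\ge c$, or $\pi'\ge c$, or does not play her leader, is $O(\rho^\alpha)$. In any other period, $\tilde q_i$ and $\tilde q_i'$ are pure. If they differ, the probability of the old leader falls from above $1-c$ to below $c$ while its regret is unchanged. Then $r'/r$ is large. As $r'\le r+m$, for small $c$ this forces $r\le\gamma/2$ and $r'\ge2r$. So Lemma \ref{lem:sum} gives $\E\sum_{t<\tau}\Omega\lesssim\rho^\alpha$.

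\emph{Warm players.} Let $x$ be the largest positive regret not exceeding $3\sqrt r$, or $0$ if there is none. Then $\xi_i\lesssim(x/r)^{p-1}\lesssim r^{-1/2}\lesssim1/(1+x)$. Also, $\lambda_k\lesssim R_k^{p-2}/r^{p-1}$ if $R_k\ge\sqrt r$, and $\lambda_k=0$ otherwise. By Lemma \ref{lem:step}(a), for $k\ne k^*$,
\begin{equation}\label{eq:small}
\xi_i^2+\lambda_k+\pi/r\ \lesssim\ \min\{r\omega,1/r\}\le\sqrt\omega.
\end{equation}
In particular $\xi^4\lesssim\Omega$.

Write $W=r^{(p-1)/2}H(x/\sqrt r)$. A smooth nonnegative function $\varphi$ satisfies $\dot\varphi^2\lesssim\varphi$ on bounded sets. Apply this to $\dot H$, and use the explicit form of $H$ on $[3,\infty)$. For $x\ge\sqrt r$ we obtain $|W_{xx}|\lesssim(x^{p-4}W_x)^{1/2}$. The same bound holds for $W_r$, because $|W_r|\le xW_x/r$ and $W_r=0$ for $x\ge3\sqrt r$. Within one step of $(x,r)$, the derivatives $W_{xxx}$, $W_{xr}$ and $W_{rr}$ are $O(x^{p-4})$.

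Let $\Delta_k=[W(R_k',r')-W(R_k,r)]/\tilde s$. This is zero unless $R_k\ge\sqrt r$. In that case, for $k\neq k^*$, we have $R_k^{p-4}/r^{p-1}\le R_k^{p-2}/r^p\lesssim\omega$. Taylor's formula now gives
\[
\Delta_k=\lambda_kd_k+O(\sqrt{\lambda_k\omega}+\omega)\quad(k\ne k^*),\qquad\Delta_{k^*}=\lambda_{k^*}d_{k^*}+O(r^{-2}).
\]
We have $\tilde q_i'-\tilde q_i=\sum_k\Delta_k(e_k-\tilde q_i)/(1+\sum_k\Delta_k)$ and $\|e_{k^*}-\tilde q_i\|\lesssim\pi$. As in \eqref{eq:small}, the increment is $O(\min\{r\omega,1/r\})$. So its square is $O(\omega)$, and dropping the denominator changes it by $O(\omega)$. Expanding $F$ to first order and taking expectations gives \eqref{eq:test}.

\emph{The potential.} Take $F=\Phi$. Then $F_{i,k}=\tilde g_{i,k}:=g_{i,k}(\tilde q)=g_{i,k}+O(\xi)$. For $k\ne k^*$, use $2g\tilde g=g^2+\tilde g^2-(g-\tilde g)^2$ and \eqref{eq:small} to get
\[
\lambda g\tilde g-O(|\tilde g|\sqrt{\lambda\omega})\ge\tfrac12\lambda g^2-O(\omega+\lambda\xi^2)\ge\tfrac12\lambda g^2-O(\Omega).
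\]
For the leader, $g=\sum_{l\ne k^*}q_l[\Phi(k^*,q_{-i})-\Phi(l,q_{-i})]$, so $|g-\tilde g|\lesssim\xi_i+\pi\xi$. Hence $-\lambda g\tilde g\lesssim(\xi_i^2+\pi^2\xi^2)/r\lesssim\Omega$. Thus $\Phi(\tilde q)$ has drift at least $G/2-O(\Omega)$. Since it is bounded, $\E\sum_{t<\tau}G\lesssim\rho^\alpha$.
\end{proof}

For $a\in A$ let $D_a(q)=\max_i(1-q_{i,a_i})$. Fix $\delta\in(0,1/6)$ such that $|g_{i,k}(q)-v_{i,k}(a)|\le\gamma/2$ whenever $D_a(q)\le3\delta$. A \emph{visit} to $a$ begins when $D_a(q)\le\delta$, and lasts until $D_a(q)>3\delta$ or time $\tau$. In every period outside visits, some player has $\pi_i>\delta$. Call a period \emph{mixed} if $q(t)$ is not pure.

\begin{lem}\label{lem:visits}
The expected number of mixed periods within visits is $O(\rho^{1+\alpha})$. Moreover, $\E\log(1+\tau)\lesssim\rho^\alpha$ and $\mathcal E\lesssim\rho^\alpha$.
\end{lem}

\begin{proof}
We first count the visits to $a$. Take a smooth $F$ with values in $[0,1]$, equal to $0$ where $D_a\le\delta$ and to $1$ where $D_a\ge2\delta$. During a visit the leaders are the $a_i$, and $|g_{i,k}|\ge\gamma/2$ for $k\ne a_i$. So $\sum^\circ\lambda_{i,k}\lesssim G$. A leader's term in \eqref{eq:test} is $O((1-\tilde q_{k^*})/r)$, which is $O(\sum^\circ\lambda_{i,k})$ because $W\le xW_x$. Hence $F(\tilde q)$ has drift $O(G+\Omega)$ during visits. It equals $0$ when a visit begins. It equals $1$ when a visit ends before $\tau$, unless $\xi>\delta$, in which case $\Omega\gtrsim1$. By Lemma \ref{lem:energy}, the expected number of visits is $O(\rho^\alpha)$.

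During a visit, each $R_{i,k}$ with $k\ne a_i$ has increments bounded by $1$ and a drift of constant sign and size at least $\gamma/2$. Let $\varphi$ have derivative $\exp(-c\operatorname{dist}(x,[0,\rho]))$, where $e^c=1+\gamma/4$. Then the drift of $\varphi(R_{i,k})$ has constant sign, and size at least $\gamma/4$ when $R_{i,k}\in[0,\rho]$. The range of $\varphi$ has length $O(\rho)$. So a visit contains $O(\rho)$ mixed periods in conditional expectation, which proves the first claim.

If $a$ is an equilibrium, all periods of the visit are mixed, by the definition of $\tau$. Otherwise some regret has drift at least $\gamma/2$ and stays below $\rho+1$. In both cases, a visit that begins at $t$ has conditional expected length $O(t+\rho)$. It therefore increases $\log(t+\rho)$ by $O(1)$ in expectation. By \eqref{eq:cold}, the number $N$ of periods outside visits has expectation $O(\rho^2)$, and these periods add at most $\log(1+N)$. Hence $\E\log(1+\tau)\lesssim\rho^\alpha$. Finally $\log w(Z(\tau))\lesssim\log\rho$, so Proposition \ref{prop:ent} gives the bound on $\mathcal E$.
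\end{proof}

The next lemma says that sampling can always move the process to where the potential has a slope, however degenerate the equilibria are. Let $S=\prod_iS_i\subset A$ have more than one element. Let $I$ be the set of pairs $(i,k)$ with $|S_i|\ge2$ and $k\in S_i$. A vector $x\in(0,\infty)^I$ determines through \eqref{Q} a profile $q(x)$ with support $S$. Write $g_I(x)$ and $v_I(a)$ for the restrictions of $g(q(x))$ and $v(a)$ to $I$.

\begin{lem}\label{lem:poly}
There is $C_0$, depending only on the game and the exponents, with the following property. Let $0<\eta\le1/2$, $h\in[\eta,1]$, and let $\ell\ge1/\eta$ be an integer. Suppose the points
\[
x(\zeta)=x+\frac h\ell\sum_{a\in S}\zeta_av_I(a),\qquad\zeta\in\{0,\dots,\ell-1\}^S,
\]
lie in $[\eta,2]^I$. Then $\|g_I(x(\zeta))\|<\eta^{C_0}$ for at most a fraction $O(\eta)$ of the $\zeta$.
\end{lem}

\begin{proof}
Let $\mathcal L$ be the span of the $v_I(a)$, $a\in S$. We claim that $g_I$ does not vanish on any neighborhood of $x$ in $x+\mathcal L$.

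Let $\Psi(x)=\Phi(q(x))$. Then $\partial\Psi/\partial x_{i,k}=(p_i-1)q_{i,k}g_{i,k}/x_{i,k}$. So $g_I=M\nabla\Psi$ for a positive diagonal matrix $M=M(x)$. Also $g_I\in\mathcal L$, being an average of the $v_I(a)$. For $\mu\in\mathcal L^\perp$ it follows that $\nabla\Psi\cdot M\mu=0$ everywhere, so the flow of the vector field $M\mu$ preserves $\Psi$. The space $M\mathcal L^\perp$ is complementary to $\mathcal L$, because $\mu\cdot M\mu>0$ for $\mu\ne0$. By the inverse function theorem, these flows carry a neighborhood of $x$ in $x+\mathcal L$ onto a full neighborhood of $x$. If the claim failed, $\Psi$ would be constant on the former, hence on the latter. By multilinearity $\Phi$ would be constant on $S$, which contradicts the absence of ties.

Multiplying $g_I$ by the denominators in \eqref{Q} gives a polynomial map $\Pi$, with $\|\Pi\|\lesssim\|g_I\|$ on $(0,2]^I$. Let $\sigma(x)$ be the sum of the squared coefficients of the polynomial $y\mapsto\Pi(x+\sum_ay_av_I(a))$. By the claim, $\sigma>0$ on $(0,2]^I$. We use the \L ojasiewicz inequality \citep[Corollary 2.6.7]{BCR98}: if $\sigma$ and $\varphi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\varphi$ vanishes wherever $\sigma$ does, then $|\varphi|^N\le C|\sigma|$ for some $N$ and $C$. Take $\varphi(x)=\prod_Ix_{i,k}$ on $[0,2]^I$. It follows that some component of $y\mapsto\Pi(x+h\sum_ay_av_I(a))$ has a coefficient of size at least $\eta^{C_1}$.

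By Lagrange interpolation, a polynomial in one variable, of degree at most $D$ and with a coefficient of size at least $b$, cannot be smaller than $c_Db\eta^D$ in absolute value at $D+1$ points of $[0,1]$ that are $\eta$ apart. So it is that small on at most a fraction $O(\eta)$ of a grid of mesh $1/\ell$. Applying this to one variable at a time proves the lemma.
\end{proof}

Let $\bar p=\sum_ip_i$. From now on $\alpha$ is small, in a way that depends only on $\bar p$ and $C_0$.

\begin{lem}\label{lem:out}
The expected number of $t<\tau$ with $\max_i\pi_i\ge\delta$ is $O(\rho^{2-\alpha})$.
\end{lem}

\begin{proof}
We must bound the $\nu$-measure of a set of points $Z$, with $\nu$ as in Proposition \ref{prop:ent}. Given $S\subset A$ and an integer $\ell$, tile $\Z^A$ by translates of the cube $\{\sum_{a\in S}\zeta_ae_a:0\le\zeta_a<\ell\}$. Consider a family of tiles on which $\max_i\pi_i\ge\delta/2$. By \eqref{eq:cold}, their union has measure $O(\rho^2)$. Suppose that in each such tile $X$ a fraction at most $\eta$ of the points is marked. Suppose also that there is a number $w_X>0$ with
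\[
w\gtrsim w_X\text{ on }X,\quad w\lesssim w_X\text{ at marked points},\quad w_a\gtrsim\eps w_X\text{ on }X\text{ for }a\in S.
\]
The Poincar\'e inequality on a cube bounds the sum of the squared deviations of $\sqrt f$ from its mean by $\ell^2$ times the sum of its squared differences along edges. Thus $\sum_{\rm marked}f\le2\eta\sum_Xf+2\ell^2\sum_{\rm edges}(\Delta\sqrt f)^2$. Multiply by $w_X$, sum over tiles and use Lemma \ref{lem:visits}:
\begin{equation}\label{eq:box}
\nu(\text{marked points})\lesssim\eta\rho^2+\ell^2\rho^\alpha/\eps.
\end{equation}

We remove the points with $\max_i\pi_i\ge\delta$ in four steps.

1. Points at which some player has $\pi_i\ge\delta$ and $r_i\le\rho^{1-\alpha}$ have measure $O(\rho^{2-\alpha})$, by \eqref{eq:cold}. At each remaining point, some player has $\pi_i\ge\delta$ and $r_i>\rho^{1-\alpha}$. For a small constant $c$, she still has $\pi_i\ge\delta/2$ at all points within $c\rho^{1-\alpha}$ steps.

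2. Fix $a$. Mark the remaining points at which $a$ is the profile of leaders and $|R_{j,k}|\le\rho^{1-2\alpha}$ for some $j$ and $k\ne a_j$. Take $S=\{a\}$, $\ell=\lfloor c\rho^{1-\alpha}\rfloor$, and the tiles containing a marked point. By \eqref{eq:inv}, $w_a$ is constant on a tile, so we can take $w_X=w_a$ and $\eps=1$. Since $|v_{j,k}(a)|\ge\gamma$, the marked fraction is $O(\rho^{-\alpha})$. By \eqref{eq:box}, these points have measure $O(\rho^{2-\alpha})$.

3. Now consider the remaining points at which $q$ has support $S$. There all regrets indexed by $I$ exceed $\rho^{1-2\alpha}$, and all regrets outside the support are below $-\rho^{1-2\alpha}$. Take $\ell=\lfloor\rho^{1-(\bar p+1)\alpha}\rfloor$ and the tiles containing such a point. On each of them the support stays equal to $S$, and the regrets indexed by $I$ vary by a bounded factor. The positive regret of a player with $|S_i|=1$ is constant. So we can take for $w_X$ any value of $w$ on $X$, and $\eps=\rho^{-2\bar p\alpha}$. Let $\eta=\rho^{-(\bar p+2)\alpha}$ and mark the points with $\|g_I\|<\eta^{C_0}$. By Lemma \ref{lem:poly}, applied to $R/\rho$ with $h=\ell/\rho$, the marked fraction is $O(\eta)$. Again \eqref{eq:box} gives $O(\rho^{2-\alpha})$.

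4. At the points still left, $\|g_I\|\ge\eta^{C_0}$. Since $\sum_kq_{i,k}g_{i,k}=0$, some $(i,k)\in I$ with $k\ne k^*$ has $|g_{i,k}|\gtrsim\eta^{C_0}$. Its regret exceeds $\rho^{1-2\alpha}\ge3\sqrt\rho$, so $i$ is warm and $\lambda_{i,k}\gtrsim\eps/\rho$. Hence $G\gtrsim\eps\eta^{2C_0}/\rho$. By Lemma \ref{lem:energy}, these points have measure $O(\rho^{1+\alpha}\eps^{-1}\eta^{-2C_0})$, which is $O(\rho^{2-\alpha})$ for small $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stop}]
By Lemmas \ref{lem:visits} and \ref{lem:out}, the expected number of mixed periods before $\tau$ is $O(\rho^{2-\alpha})$. For each player, $B\lesssim\rho^{p-2}$ before $\tau$, and $B=0$ unless period $t$ or $t+1$ is mixed. Therefore $\E P(\tau)\lesssim\rho^{p-\alpha}$, and
\[
\Pr\big(r_i(\tau)>\rho\text{ for some }i\big)\lesssim\rho^{-\alpha}.
\]
By Lemma \ref{lem:visits}, $\Pr(\tau=T)\lesssim\rho^\alpha/\log(1+T)$. Let $T\to\infty$ and then $\rho\to\infty$. Almost surely $q(t)$ reaches a pure equilibrium, which is strict because there are no ties.

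Finally, start from zero regrets. A player whose default $\sigma$ is not pure wakes up almost surely. Indeed, until she does, $\sum_k\sigma_kR_k$ is a nonpositive martingale with bounded increments and conditional variance bounded below, and this cannot last forever. So from some time on the set of awake players is constant and the others play fixed pure actions. After each finite history, apply the result above to the game among the players then awake, with the others held at their defaults. There are countably many histories, so almost surely $q(t)$ is eventually a constant pure profile from which no awake player gains by deviating. Neither does any other player, since she would wake up.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}}

We keep the notation $r_i$, $P_i=r_i^p$ and $\pi_i$. Lemma \ref{lem:step} uses neither the potential nor the integrality of $p$, so it applies here after rescaling payoffs. Let $y_i=R_{i,+}-R_{i,-}$, and let $q_i$ now denote the probability of $+$. For an awake player, $q_i=Q(y_i/r_i)$. The function $Q$ is Lipschitz, equals $0$ on $(-\infty,-1]$, is strictly increasing on $[-1,1]$, and satisfies $Q(-z)=1-Q(z)$. The norm $r_i$ is a submartingale with bounded increments and drift $O(1/r_i)$, and $r_i^2$ has bounded drift.

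\medskip\noindent{\bf A change of variable.} Let $\Theta$ have derivative $1+(\Lambda-1)Q$, with $\Theta(z)=z$ for $z\le-1$. By the symmetry of $Q$, $\Theta(z)=\Lambda z$ for $z\ge1$. For each voter put
\[
x_i=r_i\Theta(y_i/r_i),\qquad h_i=1+(\Lambda-1)q_i,\qquad\hat q_i=\Lambda q_i/h_i,
\]
and let $H=\prod_{i=1}^nh_i\in[1,\Lambda^n]$. Consider independent Bernoulli variables with means $\hat q_j$, one for each voter $j\ne i$. Let $\eps_i$ be $1+\Lambda^{-k}$ times the probability that their sum is $k$. While player $0$ plays $+$, the definition of the payoffs gives $\E_t[y_i'-y_i]=(1-\eps_i)H/h_i$. As a function of $(y_i,r_i)$, $x_i$ has a bounded gradient with local Lipschitz constant $O(1/r_i)$, and $\partial x_i/\partial y_i=h_i$. Hence
\begin{equation}\label{eq:x}
\E_t[x_i'-x_i]=(1-\eps_i)H+O(1/r_i).
\end{equation}
Apart from the terms $\eps_i$, all the $x_i$ move at the same speed, whatever the ratios between the $r_i$.

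\medskip\noindent{\bf Choice of the game.} The number $\hat q_i$ is a continuous nondecreasing function of $x_i/r_i$. Let $q^*\in(0,1)$ be its value at $0$, and let $\beta=\min\{q^*,1-q^*\}$.

We claim that $\Lambda\beta\to\infty$ as $\Lambda\to\infty$. The zero $z^*$ of $\Theta$ satisfies $\int_{-1}^{z^*}(1+(\Lambda-1)Q)=1$. So $z^*\to-1$, $Q(z^*)\to0$, and $h^*:=1+(\Lambda-1)Q(z^*)\ge1/(1+z^*)\to\infty$. For large $\Lambda$ we thus have $\beta=(1-Q(z^*))/h^*$, while $h^*/\Lambda\to0$. This proves the claim.

Fix $\Lambda\ge7$ with $\Lambda\beta\ge108$. Choose $\eta\in(0,1]$ such that $|x_i|\le\eta r_i$ implies $\hat q_i\in[\beta/2,1-\beta/2]$, and put $\zeta=\eta\beta/200$.

Consider $2k$ independent Bernoulli variables, all but at most one of which have means at most $1-\beta$. The probability that their sum is $k$ tends to zero uniformly as $k\to\infty$. Indeed, if the constrained means add up to at most $k/2$, this follows from Chebyshev's inequality. Otherwise the variance is at least $\beta k/2$, and the Berry--Esseen theorem applies. By symmetry, the same holds for means at least $\beta$. So we can fix $n=2k+1$ so large that $(1+\Lambda^{-k})(1-\beta/2)\le1-\beta/4$ and
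\begin{equation}\label{eq:side}
\max_i\eps_i\le\frac\zeta{3\Lambda}\quad\text{if at least $n-1$ of the $x_j$ are $\le0$, or at least $n-1$ are $\ge0$.}
\end{equation}
From now on constants depend only on $p$ and this game. The \emph{spread} of a vector indexed by the voters is its largest coordinate minus its smallest.

\begin{lem}\label{lem:pass}
There are $\theta>0$ and $r_*\ge1$ with the following property. Suppose that at some time all voters have $r_i\ge r_*$, and let $\rho$ be the largest of these norms. Suppose their $y_i$ lie in $[-4\rho,-2\rho]$ with spread at most $\zeta\rho$, and player $0$ is certain to play $+$ for the next $3\Lambda\rho$ periods. Then there are a stopping time $\sigma$, at most $3\Lambda\rho$ periods later, and an event of \emph{success} determined by time $\sigma$, such that:

\emph{(a)} on success, all voters have $q_i(\sigma)=1$, and the $y_i(\sigma)$ have spread at most $\zeta\max_{i\ge1}r_i(\sigma)$;

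\emph{(b)} $\E\sum_{i\ge1}P_i(\sigma)^{-\theta}+\Pr(\text{no success})\le\sum_{i\ge1}P_i^{-\theta}$.
\end{lem}

\begin{proof}
Count time from the given period, and number the voters so that $r_1(0)=\rho$. Put $S(t)=\sum_{s<t}H(s)$ and $D_i(t)=\sum_{s<t}H(s)\eps_i(s)$, and define $E_i$ by
\[
x_i(t)=y_i(0)+S(t)-D_i(t)+E_i(t).
\]
Note that $E_i(0)=0$. A \emph{failure} occurs when some $|E_i|$ exceeds $\zeta\rho$, or some $r_i$ leaves $[r_i(0)/2,2r_i(0)]$. Let $\sigma$ be the first time at which a failure occurs or $S\ge(2\Lambda+6)\rho$. Success means no failure up to and including $\sigma$. For large $r_*$, we have $\sigma\le S(\sigma)\le3\Lambda\rho$.

(a) We show by induction that, until a failure,
\begin{equation}\label{eq:D}
D_i\le51\zeta\rho/\beta\quad\text{for all voters $i$.}
\end{equation}
While this holds, the $x_i$ have spread at most $54\zeta\rho/\beta\le\eta\rho/2$. Call a period \emph{split} if $x_2,\dots,x_n$ include both a positive and a negative number. In a split period $|x_1|\le\eta\rho/2\le\eta r_1$, so $\hat q_1\in[\beta/2,1-\beta/2]$, and hence $\eps_i\le1-\beta/4$ for $i\ge2$. In other periods \eqref{eq:side} applies. So in all periods
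\begin{equation}\label{eq:speed}
1-\eps_i\ge\beta/4\qquad(i\ge2).
\end{equation}
By \eqref{eq:side}, the periods that are not split add at most $\zeta\rho$ to each $D_i$. In the first split period the spread is therefore at most $4\zeta\rho$, and every $x_i\ge-4\zeta\rho$. By \eqref{eq:speed} and $|E_i|\le\zeta\rho$, the numbers $x_2,\dots,x_n$ are all positive once $S$ has grown by more than a further $24\zeta\rho/\beta$. So the split periods add at most $25\zeta\rho/\beta$ to $S$. As $\eps_i\le2$, this proves \eqref{eq:D}.

On success, $x_i(\sigma)\ge2\Lambda\rho\ge\Lambda r_i(\sigma)$. Hence $q_i(\sigma)=1$ and $y_i(\sigma)=x_i(\sigma)/\Lambda$. The spread of the $y_i(\sigma)$ is at most $54\zeta\rho/(\Lambda\beta)\le\zeta\rho/2\le\zeta r_1(\sigma)$.

(b) Fix a voter $i$, and write $r=r_i(0)$. Let $N$ be the number of periods $t<\sigma$ with $|y_i|\le3r$. Her norm can change only in these periods. For $i=1$ we have $N\le3\Lambda r$. For $i\ge2$, $y_i$ has bounded increments and, by \eqref{eq:speed}, drift at least $\beta/4$. Apply Azuma's inequality from the first time that $y_i\ge-3r$. In both cases we get $\E N\le Cr$ and $\Pr(N>Cr)\le Ce^{-cr}$.

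Over $Cr$ such periods the total drift of $r_i$ is $O(1)$. By Azuma's inequality again, $r_i$ causes a failure with probability at most $Ce^{-cr}$. By \eqref{eq:x}, $E_i$ is a martingale with bounded increments plus a term $O(\rho/r_*)$. For large $r_*$, it causes a failure with probability at most $Ce^{-c\rho}$. Altogether,
\begin{equation}\label{eq:fail}
\Pr(\text{no success})\le C\sum_{i\ge1}e^{-cr_i(0)}.
\end{equation}

For $\theta\le1$ and $t<\sigma$, Taylor's formula gives
\[
\E_t[P'^{-\theta}-P^{-\theta}]=-\theta P^{-\theta-1}\Big(\E_tB-(1+\theta)(1+O(1/r))\frac{\E_t(P'-P)^2}{2P}\Big).
\]
Here $\E_tB\le Cr^{p-2}$. By Lemma \ref{lem:step}, the bracket is at least $-C(\theta+1/r)r^{p-2}$. If $\theta$ and $1/r$ are small and $\pi_i\in[0.1,0.2]$, it is at least $cr^{p-2}$. On success $q_i$ goes from $0$ to $1$ in steps of size $O(1/r)$, so there are at least $cr$ periods of the second kind. The bracket vanishes outside the $N$ periods above. Fixing $\theta$ small and then $r_*$ large, we obtain
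\[
\E P_i(\sigma)^{-\theta}\le P_i(0)^{-\theta}-c\theta r^{-p\theta-1}.
\]
For large $r_*$, these decrements add up to more than \eqref{eq:fail}.
\end{proof}

By symmetry, the lemma also holds with $+$ and $-$ exchanged.

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
\emph{Entering the cycle.} We build a finite history of positive probability in which the voters are always unanimous. At each such profile exactly one side, the voters or player $0$, gains by switching. Start from a unanimous default profile, and let that side switch when its other action has positive regret. After two switches everyone is awake, and by Remark \ref{rem:own} the current profile can then be repeated at will. Move on to a profile in which the voters disagree with player $0$, and repeat it $M$ times, with $M$ large. From then on, let each side switch when its other action has the larger regret.

This last part is discrete fictitious play. Let $t_j$ be the times at which $y_0$ changes sign during it, and let $Y_j=|y_1(t_j)|$. At the first of these, $t_j=2M+O(1)$ and $Y_j=(L+1)M+O(1)$. After that, \eqref{eq:cycle} holds with errors $O(1)$, and a player's maximal regret grows by $O(1)$ per switch. Stop at a time $t_*=t_j$ with $j$ large. Then $Y_j\ge t_j/2$, the voters have identical regrets with $r_i\ge M/2$, and $r_i/t_*$ is as small as we like for every player. Condition on this history.

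\emph{Staying on the cycle.} Fix a small $\eps>0$. We have $\E r_i(t)^2\le r_i(t_*)^2+Ct$. By Doob's inequality on dyadic intervals, if $j$ above is large, then with probability at least $3/4$,
\begin{equation}\label{eq:tame}
r_i(t)\le\eps t\quad\text{for all players and all }t\ge t_*.
\end{equation}
Suppose that at $t_j$ we have $Y_j\ge t_j/2$, the voters have $r_i\ge r_*$, and their $y_i$ have spread at most $\zeta\rho$, where $\rho=\max_{i\ge1}r_i$. Say they play $-$. While they are unanimous with probability one, their norms are constant and their $y_i$ receive equal increments, whatever player $0$ does. As long as \eqref{eq:tame} holds, play proceeds as follows.

The number $y_0$ rises by $2$ per period, so after $O(\eps Y_j)$ periods player $0$ plays $+$ with certainty. After $Y_j+O(\eps Y_j)$ periods, the largest $y_i$ of a voter reaches $-3\rho$. At that time $y_0=2Y_j+O(\eps Y_j)>r_0+6\Lambda\rho$, so Lemma \ref{lem:pass} applies. If the passage succeeds, the voters all play $+$ after $O(\eps Y_j)$ more periods, and $y_0$ then falls by $2$ per period. Hence \eqref{eq:cycle} holds with errors $O(\eps Y_j)$. As $L\ge7$, we get $Y_{j+1}\ge t_{j+1}/2$ for small $\eps$, and Lemma \ref{lem:pass}(a) restores the bound on the spread.

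Follow $\sum_{i\ge1}P_i^{-\theta}$ from one passage to the next, adding $1$ if a passage fails. Stop when it reaches $r_*^{-p\theta}$, or when \eqref{eq:tame} has been violated. Before stopping, all voters have $r_i\ge r_*$ at the start of each passage. By Lemma \ref{lem:pass}(b) this is a nonnegative supermartingale. It reaches $r_*^{-p\theta}$ with probability at most $n(2r_*/M)^{p\theta}$, which is below $1/4$ for large $M$. So with conditional probability at least $1/2$ the cycle continues forever.

\emph{Limit points.} Almost surely $r_i(t)=o(t)$. On the event just described, \eqref{eq:cycle} therefore holds with errors $o(Y_j)$, and passages occupy a vanishing fraction of time. So at any limit point of $(z_i(t))_i$ all voters have the same mixed action.

The only Nash equilibrium of this form is the uniform profile. Indeed, if the voters use the same mixed action, the estimate \eqref{eq:side} shows that each strictly prefers to agree with any given pure action of player $0$. If they favored one action, player $0$ would choose the other and they would want to follow her. So they are uniform, and they are then indifferent only if player $0$ is uniform too.

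Along the cycle, the voters' frequencies approach $1/2$ only when $y_0(t)=o(t)$, that is, at times $t=t_j(1+o(1))$. By then, player $0$ has alternated between her actions for stretches of lengths about $2Y_{j-1},2Y_{j-2},\dots$, counting backward. The difference between her two frequencies thus tends to $(L-1)/(L+1)>0$ in absolute value. Hence no limit point is a Nash equilibrium.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbadi et~al.(2026)]{ALM26}
O.~Abbadi, R.~Laraki, and P.~Mertikopoulos. What preferences can -- and cannot -- predict in multi-agent online learning. arXiv:2608.13810, 2026.

\bibitem[Anagnostides et~al.(2026)]{A26}
I.~Anagnostides, E.~Tewolde, B.~H. Zhang, I.~Panageas, V.~Conitzer, and T.~Sandholm. Convergence of regret matching in potential games and constrained optimization. In \emph{ICLR}, 2026. arXiv:2510.17067.

\bibitem[Benjamini et~al.(2015)]{BDKY15}
I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.} 43 (2015), 2332--2373.

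\bibitem[Berger(2007)]{B07}
U.~Berger. Two more classes of games with the continuous-time fictitious play property. \emph{Games Econ. Behav.} 60 (2007), 247--261.

\bibitem[Biggar and Papadimitriou(2025)]{BP25}
O.~Biggar and C.~Papadimitriou. Sink equilibria and the attractors of learning in games. Preprint, 2025.

\bibitem[Bochnak et~al.(1998)]{BCR98}
J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Cesa-Bianchi and Lugosi(2003)]{CL03}
N.~Cesa-Bianchi and G.~Lugosi. Potential-based algorithms in on-line prediction and game theory. \emph{Machine Learning} 51 (2003), 239--261.

\bibitem[Flokas et~al.(2020)]{F20}
L.~Flokas, E.-V. Vlatakis-Gkaragkounis, T.~Lianeas, P.~Mertikopoulos, and G.~Piliouras. No-regret learning and mixed Nash equilibria: they do not mix. arXiv:2010.09514, 2020.

\bibitem[Hart and Mas-Colell(2000)]{HM00}
S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica} 68 (2000), 1127--1150.

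\bibitem[Hart and Mas-Colell(2001)]{HM01}
S.~Hart and A.~Mas-Colell. A general class of adaptive strategies. \emph{J. Econ. Theory} 98 (2001), 26--54.

\bibitem[Hart and Mas-Colell(2003)]{HM03}
S.~Hart and A.~Mas-Colell. Regret-based continuous-time dynamics. \emph{Games Econ. Behav.} 45 (2003), 375--394.

\bibitem[H\'eliou et~al.(2017)]{HCM17}
A.~H\'eliou, J.~Cohen, and P.~Mertikopoulos. Learning with bandit feedback in potential games. In \emph{NIPS}, 2017.

\bibitem[Hofbauer(1996)]{H96}
J.~Hofbauer. Evolutionary dynamics for bimatrix games: a Hamiltonian system? \emph{J. Math. Biol.} 34 (1996), 675--688.

\bibitem[Kleinberg et~al.(2009)]{KPT09}
R.~Kleinberg, G.~Piliouras, and \'E.~Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. In \emph{STOC}, 2009.

\bibitem[Lin et~al.(2026)]{L26}
T.~Lin, Q.~Qian, Y.~Shi, and J.~Li. Does regret matching converge in potential games? arXiv:2612.30801, 2026.

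\bibitem[Marden et~al.(2007)]{MAS07}
J.~R. Marden, G.~Arslan, and J.~S. Shamma. Regret based dynamics: convergence in weakly acyclic games. In \emph{AAMAS}, 2007.

\bibitem[Monderer and Sela(1997)]{MSe97}
D.~Monderer and A.~Sela. Fictitious play and no-cycling conditions. Mimeo, 1997.

\bibitem[Monderer and Shapley(1996)]{MS96}
D.~Monderer and L.~S. Shapley. Potential games. \emph{Games Econ. Behav.} 14 (1996), 124--143.

\bibitem[Shapley(1964)]{S64}
L.~S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, pp.~1--28. Princeton Univ. Press, 1964.

\bibitem[Viossat and Zapechelnyuk(2013)]{VZ13}
Y.~Viossat and A.~Zapechelnyuk. No-regret dynamics and fictitious play. \emph{J. Econ. Theory} 148 (2013), 825--842. arXiv:1207.0660.

\end{thebibliography}
\end{document}
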